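# Non-parametric regression on a general domain: exact constant in the sup-norm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with Gaussian regression on a compact set $\Omega\subset\mathbf R^d$. The regression function lies in a Hölder class of any order $\beta>0$, and the design is an arbitrary deterministic list of points. The error is measured in the sup-norm over all of $\Omega$, boundary included.

The rate $(\log n/n)^{\beta/(2\beta+d)}$ for regular designs goes back to Ibragimov and Hasminskii [12] and Stone [22]. Korostelev [16] found the exact constant for the equidistant design on an interval when $\beta\le1$. Donoho [6] treated all $\beta$ in white noise: the constant solves a problem of optimal recovery, and a linear estimator attains it. Lepski and Tsybakov [17] found the corresponding constant for testing. Bertin [4] and Gaïffas [9] allowed random designs on an interval with a positive continuous density. The multivariate constants known to us ([6], [3]) come from an extremal problem on the whole space. For degenerate designs ([10], [20]) and for small noise on a grid ([5]), the results hold up to constant factors.

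Our starting point is the treatment of the end-points by Oudshoorn [19], who continues a wavelet estimator to the ends of $[0,1]$ by Taylor polynomials. The stochastic error of this continuation is negligible, because two end-points carry no factor $\log n$. In higher dimension the boundary does carry such a factor, and we show that it then determines the constant.

For a regular grid in a smooth domain or a convex polytope we find the exact constant for all $\beta$ and $d$ (Theorem 4.3). It is strictly larger than the whole-space constant whenever $d\ge3$, or $d=2$ and $\beta>1$. We also find an asymptotically optimal design (Theorem 4.4). On the cube, for $\beta\le1$, the grid needs $2^{d-1}/d$ times as many observations as that design.

These facts follow from a Korostelev–Donoho theorem with no assumption on the design or the noise level (Theorem 4.1). Its relative error tends to zero as the confidence level tends to one, uniformly over all designs.

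- On every *thick* set, for instance a Lipschitz domain, one formula gives the exact minimax error. A linear estimator attains it, and estimation and testing have the same constant.
- On every compact set, a second formula gives the exact constant for testing, and a linear estimator is minimax within a factor $2$.

Without thickness, linear estimators can lose a factor $4/3$ (Theorem 4.5). We do not determine the exact constant for estimation on such sets. Throughout, the class and the noise level are known.

SECTION 2 contains the definitions and the lower bounds, and SECTION 3 collects the tools. The estimator and the main theorems are given in SECTION 4 and the proofs in SECTION 5.

## 2 Definitions and the model

Let $\Omega\subset\mathbf R^d$ be compact and non-empty, and let $x_1,\dots,x_n\in\mathbf R^d$, repetitions being allowed. We observe
$$y_i=f(x_i)+\xi_i,\qquad \xi_i\ \text{independent }\mathcal N(0,\sigma^2),\qquad i=1,\dots,n. \tag{2.1}$$
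Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. We assume that
$$f\in\mathcal F=\{f\in C^m(\mathbf R^d):[f]\le L\},\qquad [f]=\sup_{x\ne y}\frac{|\nabla^mf(x)-\nabla^mf(y)|}{|x-y|^\alpha}, \tag{2.2}$$
where multilinear forms carry the Euclidean operator norm.

We write $\|f\|=\sup_\Omega|f|$ and $f_X=(f(x_i))_{i\le n}$, and $|f_X|$ is the Euclidean norm of this vector. Balls $B(x,t)$ are closed, and $\Phi$ is the standard normal distribution function. An estimator is linear if $\hat f(x)=\sum_ik_{x,i}y_i$.

**Definition 2.1** *Let $0<\delta\le\frac12$.*

- a) *$R(\delta)$ is the infimum of the $r$ for which some estimator satisfies $\sup_{f\in\mathcal F}\mathbf P_f\{\|\hat f-f\|>r\}\le\delta$. Allowing only linear estimators gives $R_{\rm lin}(\delta)$.*
- b) *$T(\delta)$ is the infimum of the $r$ for which some level $\delta$ test of $f=0$ has power at least $\frac12$ against all $f\in\mathcal F$ with $\|f\|>r$.*
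- c) *In a sequence of models, $r_n$ is an exact rate if*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf P_f\{\|\hat f-f\|\ge cr_n\}\to1\quad\text{for all }c<1,$$
*and some estimators $\hat f_n$ satisfy $\sup_{f\in\mathcal F}\mathbf P_f\{\|\hat f_n-f\|\ge cr_n\}\to0$ for all $c>1$.*

**Definition 2.2** *$\Omega$ is $K$-thick if $\sup_{B(x,t)}|P|\le K\sup_{\Omega\cap B(x,t)}|P|$ for all $x\in\Omega$, all $0<t\le\operatorname{diam}\Omega$ and all polynomials $P$ of degree at most $m$.*

This is the Markov property of Jonsson and Wallin [13]. For $\beta\le1$ every set is $1$-thick. A set is thick for every $\beta$ if each $\Omega\cap B(x,t)$ contains a ball of radius comparable to $t$. This covers Lipschitz domains and convex bodies.

**The first formula.** For $r>0$ put $h=(r/L)^{1/\beta}$ and
$$\rho(x,r)=\sigma^{-1}\inf\{|g_X|:g\in\mathcal F,\ g(x)=r\},$$
$$Z(r)=\sup_S\sum_{x\in S}e^{-\rho(x,r)^2/2},\qquad W(\delta)=\inf\{r:Z(r)\le\delta\}. \tag{2.3}$$
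Here $S$ runs over the $h$-separated subsets of $\Omega$. For $\beta\le1$ one has explicitly
$$\rho(x,r)^2=\sigma^{-2}\sum_i(r-L|x-x_i|^\beta)_+^2 .$$
In general $\rho(x,cr)\ge c\rho(x,r)$ for $c\ge1$. Hence $Z$ is non-increasing and
$$Z(cr)\le Z(r)^{c^2},\qquad c\ge1. \tag{2.4}$$

**The second formula.** On a thin set, distant points may share one source of error, such as the slope across the set. The second formula takes such sharing into account.

A *shell* is a set $\{w:s\le|w-z|\le t\}$ with $0\le s\le t$. For a probability measure $\mu$ on $\Omega$ let
$$A(z;x,y)=\{w:\tfrac13\min(|x-z|,|y-z|)\le|w-z|\le3\max(|x-z|,|y-z|)\},$$
$$p_\mu(x,y)=\inf_{z\in\mathbf R^d}\mu(A(z;x,y)).$$
Let $V(x,\mu)$ be the supremum of $g(x)$ over the $g\in\mathcal F$ such that
$$\sum_{i:\,p_\mu(x,x_i)\ge p}g(x_i)^2\le2\sigma^2\log\frac1{\delta p}\qquad\text{for all }0<p\le1, \tag{2.5}$$
and set
$$V(\delta)=\inf_\mu\sup_{x\in\Omega}V(x,\mu). \tag{2.6}$$
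The role of $\mu$ is that of a majorizing measure (cf. Talagrand [23]).

Below, $\eta(\delta)$ denotes a function that tends to $0$ as $\delta\to0$. It depends **only on $\beta$ and $d$**, and on $K$ when thickness is assumed. Infinite values are allowed in all inequalities.

**Theorem 2.3** *For every design and all $\sigma,L>0$:*

- a) *if $\Omega$ is $K$-thick, then $R(\delta)\ge(1-\eta(\delta))W(\delta)$;*
- b) *for every $\Omega$, $\ 2R(\delta)\ge T(\delta)\ge(1-\eta(\delta))V(\delta)$.*

The matching upper bounds are stated in SECTION 4.

## 3 Optimal recovery, gluing and shells: a summary

Let $\mathcal H=\{g\in C^m(\mathbf R^d):[g]<\infty\}$. The *jet* of $g$ at $z$ is $(\nabla^kg(z))_{k\le m}$. By Taylor's formula,
$$|\nabla^kg(y)|\le[g]\,|y-z|^{\beta-k}\quad(k\le m)\qquad\text{if the jet of $g$ at $z$ is zero.} \tag{3.1}$$
Constants $C$ depend only on $\beta$ and $d$ unless stated otherwise. We begin with the basic duality of optimal recovery (cf. [7]).

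**Proposition 3.1** *Let $D\subset\mathbf R^n$ be a symmetric convex neighbourhood of $0$. Let $\ell$ be a linear functional on $\mathcal H$ with $|\ell(g)|\le U$ whenever $g\in\mathcal F$ and $g_X\in D$. Then for some $k\in\mathbf R^n$*
$$\sup_{g\in\mathcal F}|\ell(g)-\langle k,g_X\rangle|+\sup_{v\in D}|\langle k,v\rangle|\le U. \tag{3.2}$$

*Proof.* Regard $\ell$ as a functional on the subspace $\{(g,g_X)\}$ of $\mathcal H\times\mathbf R^n$. By the Hahn–Banach theorem it has an extension $b(g)+\langle k,v\rangle$ that is bounded by $U$ on $\mathcal F\times D$. □

The next proposition replaces a bound on $|g_X|$ by linear constraints whose number does not depend on $n$.

**Proposition 3.2** *Let $\Psi:\mathcal H\to\mathbf R^q$ be linear, $u>0$ and $0<\epsilon<\frac12$. There are at most $(3/\epsilon)^q$ unit vectors $e\in\mathbf R^n$ with the following property. If $[g]\le1$ and $|\langle g_X,e\rangle|\le u$ for all these $e$, then some $g'$ satisfies*
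$$[g']\le1,\qquad|g'_X|\le u,\qquad\Psi g'=(1-2\epsilon)\Psi g.$$

*Proof.* We may assume that $\Psi$ is onto. Then $\Gamma=\{\Psi g:[g]\le1,\ |g_X|\le u\}$ is a symmetric convex neighbourhood of $0$, so its polar $\Gamma^\circ$ is compact. By the volume argument, $\Gamma^\circ$ is covered by at most $(3/\epsilon)^q$ sets $\ell+\epsilon\Gamma^\circ$ with $\ell\in\Gamma^\circ$.

Apply Proposition 3.1 to each $\ell\circ\Psi$, with $L=U=1$ and $D$ the ball of radius $u$. Take $e=k/|k|$ when $k\ne0$. For $g$ as in the statement, (3.2) gives $|\ell(\Psi g)|\le1$ for each of these $\ell$. Hence $s=\sup_{\ell\in\Gamma^\circ}\ell(\Psi g)$ satisfies $s\le1+\epsilon s$. So $(1-\epsilon)\Psi g\in\overline\Gamma$, and $(1-2\epsilon)\Psi g\in\Gamma$. □

To join two functions at almost no cost in $[\,\cdot\,]$ we use logarithmic cut-offs, as in the gentle partitions of unity of Fefferman [8]. Fix a smooth $\psi:\mathbf R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$. For $M\ge e$, the *ring cut-off* with centre $z$ and radius $t$ is
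$$\chi(y)=\psi\Big(\frac{\log(|y-z|/t)}{\log M}\Big),\qquad\chi(z)=0.$$
Its *core* is $B(z,t/M)$. The *ball cut-off* is the same function set equal to $1$ on $B(z,t)$, and its core is $B(z,t)$.

**Proposition 3.3** *Let $\chi$ be either cut-off, with core $B(z,s)$. Suppose that $[F],[G]\le\lambda$ and that $|F-G|\le\lambda's^\beta$ on the core. Then*
$$[\chi F+(1-\chi)G]\le\lambda+C(\lambda+\lambda')/\log M.$$

*Proof.* Put $\varphi=F-G$, $\ \varrho(y)=\max(s,|y-z|)$ and $\tau=(\lambda+\lambda')/\log M$. By (3.1), the Taylor polynomial of $\varphi$ at $z$ is bounded by $(2\lambda+\lambda')s^\beta$ on the core. Equivalence of norms on polynomials and (3.1) then give
$$|\nabla^k\varphi|\le C(\lambda+\lambda')\varrho^{\beta-k},\qquad k\le m.$$
Also $|\nabla^k\chi|\le C\varrho^{-k}/\log M$ for $1\le k\le m+1$. By Leibniz' rule,
$$\nabla^m(G+\chi\varphi)=\chi\nabla^mF+(1-\chi)\nabla^mG+\Delta,\qquad|\Delta|\le C\tau\varrho^\alpha,\quad|\nabla\Delta|\le C\tau\varrho^{\alpha-1}.$$
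Let $\varrho(y')\le\varrho(y)$. The increment of $\nabla^m(G+\chi\varphi)$ between $y$ and $y'$ is at most
$$\lambda|y-y'|^\alpha+|\chi(y)-\chi(y')|\,|\nabla^m\varphi(y')|+|\Delta(y)-\Delta(y')|.$$
If $|y-y'|\le\varrho(y)/2$, the last two terms are at most $C\tau\varrho(y)^{\alpha-1}|y-y'|\le C\tau|y-y'|^\alpha$. Otherwise, since $\chi$ is radial, they are at most
$$C\tau\Big(\varrho(y')^\alpha\log\frac{\varrho(y)}{\varrho(y')}+\varrho(y)^\alpha\Big)\le C\tau\varrho(y)^\alpha\le C\tau|y-y'|^\alpha.\qquad\square$$

The following fact plays the part of Stone's lemma on nearest neighbours [21].

**Proposition 3.4** *If $\pi$ is a finitely supported probability measure, then $\pi\{x:p_\pi(x,y)\le p\}\le3p$ for all $y$ and $p$.*

*Proof.* Let $G$ be the set of atoms in question and let $p'>p$. For $x\in G$ choose a shell $A_x=A(z;x,y)$ of mass less than $p'$. It is a closed ball minus an open ball $O_x$ of radius $\varrho_x\ge0$. The triangle inequality gives

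1. $A_x\cup O_x\supset B(x,|x-y|)\cup B(y,|x-y|)$;
2. $A_x\supset B(x,2\varrho_x)$;
3. every point of $O_x$ is at distance at least $2\varrho_x$ from $y$.

Take $x\in G$ farthest from $y$. By 1, $G\subset A_x\cup G'$, where $G'=G\cap O_x$. Take $x'\in G'$ with minimal $\varrho_{x'}$. By 3 and 1, $G'\subset A_{x'}\cup G''$, where $G''=G'\cap O_{x'}$. Finally take any $x''\in G''$. Since $\varrho_{x''}\ge\varrho_{x'}$, property 2 gives $G''\subset A_{x''}$. We stop earlier if one of these sets is empty. In all cases $\pi(G)<3p'$. □

We also use three classical results.

- **The $\varepsilon$-net theorem** ([18], Theorem 10.2.4). Shells have finite Vapnik–Chervonenkis dimension. So for any probability measure $\mu$ and $0<p\le1$, some set of at most $Cp^{-1}\log(2/p)$ points meets every shell of mass at least $p$.
- **The KKM lemma** [15]. Let a closed subset of a simplex be attached to each vertex. If each face is covered by the sets attached to its vertices, then all the sets have a common point.
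- **Gaussian concentration.** A $1$-Lipschitz function of a standard normal vector deviates by more than $t$ from its mean, or from its median, with probability at most $2e^{-t^2/2}$.

## 4 The Estimator and main Theorems

Let $D\subset\mathbf R^n$ be closed, convex and symmetric, with $\mathbf P\{\xi\in D\}\ge1-\delta$. Put
$$U(D)=\sup\{\|g\|:g\in\mathcal F,\ g_X\in D\},$$
and let $U(\delta)$ be the infimum of $U(D)$ over such sets. If $U(D)$ is finite, let $k_x$ satisfy (3.2) with $\ell(g)=g(x)$ and $U=U(D)$. Our estimator is
$$\hat f^D(x)=\sum_ik_{x,i}\,y_i,\qquad x\in\Omega. \tag{4.1}$$
It needs no separate definition near the boundary. If $|\cdot|_D$ denotes the gauge of $D$, then
$$\|\hat f^D-f\|\le U(D)\max(1,|\xi|_D)\qquad\text{for all }f\in\mathcal F. \tag{4.2}$$

The accompanying test rejects $f=0$ when $(y_i)\notin D$. If $f\in\mathcal F$ and $\|f\|>U(D)$, then $f_X\notin D$. So $D$ lies on one side of a hyperplane through $f_X$, and the power is at least $\frac12$. Thus
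$$R(\delta)\le R_{\rm lin}(\delta)\le U(\delta),\qquad T(\delta)\le U(\delta). \tag{4.3}$$
The sets $D$ are built in SECTION 5.3 as intersections of slabs (cf. the polyhedral estimates of [14]).

**Theorem 4.1** *For every $\Omega$, every design and all $\sigma,L>0$,*
$$U(\delta)\le(1+\eta(\delta))\min\{V(\delta),W(\delta)\}. \tag{4.4}$$
*Consequently, up to factors $1\pm\eta(\delta)$:*

- a) *on a $K$-thick set the five numbers $R(\delta)$, $R_{\rm lin}(\delta)$, $T(\delta)$, $V(\delta)$ and $W(\delta)$ coincide;*
- b) *on every compact set, $T(\delta)=V(\delta)$ and $\frac12V(\delta)\le R(\delta)\le R_{\rm lin}(\delta)\le V(\delta)$.*

In the next statement $\Omega$, $\sigma$, $L$ and the design may all vary with $n$.

**Corollary 4.2** *Suppose that the sets are $K$-thick, that $Z_n(cr_n)\to\infty$ for all $c<1$, and that $Z_n(cr_n)\to0$ for all $c>1$. Then $r_n$ is an exact rate, and for all $q>0$*
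$$\lim_n\ \inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\big[r_n^{-1}\|\hat f-f\|\big]^q=1.$$
*Estimators of the form (4.1) attain both.*

We turn to the boundary. From here on $\sigma$ and $L$ are fixed. Let $\Omega$ be the closure of a bounded $C^1$ domain, or a convex polytope with non-empty interior.

For a polytope, the *faces* $F$ are the usual ones, $\Omega$ included, and $\mathcal C_F$ is the tangent cone at a relatively interior point of $F$. For a $C^1$ domain, the faces are $\Omega$ and $\partial\Omega$, with cones $\mathbf R^d$ and $H=\{y:y_d\ge0\}$. Define
$$E(\mathcal C)=\inf\Big\{\int_{\mathcal C}g^2:[g]\le1,\ g(0)=1\Big\},\qquad\Lambda(\Omega)=\max_F\frac{\dim F}{E(\mathcal C_F)},\qquad\Lambda_0=\frac d{E(\mathbf R^d)},$$
$$r_n(\Lambda)=L^{\frac d{2\beta+d}}\left(\frac{2\sigma^2|\Omega|\,\Lambda}{2\beta+d}\cdot\frac{\log n}n\right)^{\frac\beta{2\beta+d}}. \tag{4.5}$$
For $d=1$, $r_n(\Lambda_0)$ is the exact rate of Korostelev and Donoho.

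**Theorem 4.3** *Let the design consist of the $n$ points of $\Omega\cap\kappa\mathbf Z^d$, with $\kappa\to0$. Then the conclusions of Corollary 4.2 hold with $r_n=r_n(\Lambda(\Omega))$. Moreover:*

- a) *if $d\ge2$, the maximum defining $\Lambda(\Omega)$ is attained on the boundary, so that $\Lambda(\Omega)=(d-1)/E(H)$ for $C^1$ domains;*
- b) *$\Lambda(\Omega)=\Lambda_0$ if and only if $d=1$, or $d=2$ and $\beta\le1$;*
- c) *if $\beta\le1$, then $E(\mathbf R^d)=2\beta^2|B(0,1)|/((d+\beta)(d+2\beta))$. For $d\ge2$ the ratio $\Lambda(\Omega)/\Lambda_0$ is then $2(d-1)/d$ for $C^1$ domains and $2^{d-1}/d$ for the cube.*

**Theorem 4.4** *For every sequence of $n$-point designs, the lower bound of Definition 2.1 c) holds with $r_n(\Lambda_0)$. This is the exact rate for a grid in which $o(n)$ observations near $\partial\Omega$ are repeated.*

Finally, thickness cannot be dropped from Theorem 4.1 a).

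**Theorem 4.5** *Let $d=\beta=2$. There are finite sets $\Omega$, designs in $\Omega$ and noise levels, all depending on $\delta$, such that $\liminf_{\delta\to0}R_{\rm lin}(\delta)/R(\delta)\ge\frac43$.*

## 5 Proofs

Dividing the data by $\sigma$ and dilating $\mathbf R^d$, we assume $\sigma=L=1$, except in SECTION 5.7. We fix $0<\epsilon<\frac14$ and write $a=\log(1/\delta)$. Constants $c_\epsilon$, $C_\epsilon$ and the phrase "$\delta$ small" depend only on $\epsilon$, $\beta$, $d$ and, where relevant, $K$. Each inequality is proved with a factor $1\pm O(\epsilon)$ for $\delta$ small, which yields the function $\eta$.

### 5.1 Proof of Theorem 2.3 a)

As in [16] and [19], we use a prior made of independent bumps.

**Lemma 5.1** *Let $S\subset\Omega$ be finite. For $x\in S$ let $[\varphi_x]\le1$, $\varphi_x(x)\ge r$ and $|(\varphi_x)_X|\le u$. If $\#S>1$, assume also that $\varphi_x$ vanishes outside $B(x,s)$ and that $S$ is $(2+2^{1/\alpha})s$-separated. Then every estimator satisfies*
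$$\sup_{f\in\mathcal F}\mathbf P_f\{\|\hat f-f\|\ge r\}\ge1-\exp\{-\#S\,\Phi(-u)\}.$$

*Proof.* If $\#S>1$, then $|\nabla^m\varphi_x|\le s^\alpha$, and the balls are at least $2^{1/\alpha}s$ apart. So all the functions $\sum_x\pm\varphi_x$ belong to $\mathcal F$. Choose the signs independently and uniformly. An estimator with error less than $r$ recovers all of them. The signs affect disjoint sets of observations, so this has probability at most $(1-\Phi(-u))^{\#S}$. □

The functions that define $\rho$ need not be localized. Thickness allows us to localize them at a cost that is polynomial in $\rho$.

**Lemma 5.2** *Let $\Omega$ be $K$-thick, and suppose that $Z(2r)\le\frac12$ or $h>\operatorname{diam}\Omega$. Then every estimator satisfies*
$$\sup_{f\in\mathcal F}\mathbf P_f\{\|\hat f-f\|\ge(1-\epsilon)r\}\ge1-e^{-c_\epsilon Z(r)}.$$

*Proof.* Take an $h$-separated set whose sum in (2.3) is at least $Z(r)/2$. For some integer $k\ge1$, the subset $S$ on which $k-1\le\rho^2/2<k$ has
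$$\#S\ge Z(r)e^{k-1}/(4k^2).$$
Put $u=\sqrt{2k}$. For $x\in S$ choose $g_x\in\mathcal F$ with $g_x(x)=r$ and $|(g_x)_X|\le u$. If $\#S=1$, set $\varphi_x=(1-\epsilon)g_x$ and $S'=S$.

Otherwise $h\le\operatorname{diam}\Omega$. Then $Z(2r)\le\frac12$, so $\rho(\cdot,2r)>1$ on $\Omega$. Applied to $g_x/u$, this gives $\|g_x\|\le2ru$. The Taylor polynomial of $g_x$ at $x$ is therefore bounded by $3ru$ on $\Omega\cap B(x,h)$, and by $3Kru$ on $B(x,h)$. With $s=u^{1/\alpha}h$ we get
$$|g_x|\le CKru(s/h)^m+s^\beta=(CK+1)s^\beta\quad\text{on }B(x,s).$$
Let $\chi$ be the ball cut-off with core $B(x,s)$ and $M=C_\epsilon$. By Proposition 3.3, $\varphi_x=(1-\epsilon)\chi g_x$ belongs to $\mathcal F$. It vanishes outside $B(x,Ms)$. Pass to a $(2+2^{1/\alpha})Ms$-separated set $S'\subset S$ with $\#S'\ge c_\epsilon u^{-d/\alpha}\#S$.

In both cases
$$\#S'\,\Phi(-(1-\epsilon)u)\ge c_\epsilon Z(r)k^{-C}e^{\epsilon k}\ge c'_\epsilon Z(r),$$
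and Lemma 5.1 applies. □

Now take $r=W(\delta)/(1+2\epsilon)$, or $r$ arbitrarily large if $W(\delta)=\infty$. The hypothesis of Lemma 5.2 holds. Since $Z((1+\epsilon)r)>\delta$, (2.4) gives $Z(r)>\delta^{1/(1+\epsilon)^2}$. For $\delta$ small, the probability in the lemma therefore exceeds $\delta$. Hence $R(\delta)\ge(1-\epsilon)r$. □

### 5.2 Proof of Theorem 2.3 b)

An estimator with error bound $r$ yields the test $\{\|\hat f\|>r\}$, so $T\le2R$. To bound $T$ from below, we first find a prior, then control the overlaps of two draws from it, and finally bound the likelihood ratio.

**Lemma 5.3** *If $0<r<V(\delta)$, there is a finitely supported $\pi$ on $\Omega$ with $V(x,\pi)>r$ at each of its atoms $x$.*

*Proof.* We use a fixed point argument, as Bednorz [1] does for majorizing measures.

We first show that $\{\mu:V(x,\mu)>r\}$ is weakly open. Let $g$ satisfy (2.5) for $\mu$, and let $\theta g(x)>r$ with $\theta<1$. The function $\mu\mapsto p_\mu(x,x_i)$ is upper semicontinuous. So for any $\tau>0$ and $\mu'$ near $\mu$, we have $p_{\mu'}(x,x_i)\le p_\mu(x,x_i)+\tau$ for all $i$.

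Suppose that $I=\{i:p_{\mu'}(x,x_i)\ge p\}$ is non-empty. Let $q=\min_Ip_\mu(x,x_i)$, so that $p\le q+\tau$. Then $\sum_Ig(x_i)^2$ is at most $2\log(1/(\delta q))$ if $q>0$, and at most $|g_X|^2$ if $q=0$. Only finitely many values of $q$ occur. Hence $\theta g$ satisfies (2.5) for $\mu'$ when $\tau$ is small.

Thus the sets $\{\mu:V(x,\mu)\le r\}$, $x\in\Omega$, are compact. If the lemma were false, the KKM lemma would give a common point for any finitely many of them. Then all of them would have a common point, and $V(\delta)\le r$. □

**Overlaps.** For each atom $x$ choose $g_x\in\mathcal F$ satisfying (2.5) for $\pi$, with $g_x(x)>r$. Put $v_x=(g_x)_X$. For $k\ge0$, let $v_{x,k}$ be the part of $v_x$ on the coordinates with
$$e^{-k-1}<p_\pi(x,x_i)\le e^{-k}.$$
Since $p_\pi(x,x_i)\ge\pi\{x\}>0$, we have $v_x=\sum_kv_{x,k}$, a finite sum. Denote its partial sums by $v_x^{<k}$ and $v_x^{\ge k}$. By (2.5),
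$$|v_x^{<k}|^2\le2(a+k),\qquad|v_{x,k}|^2\le2(a+k+1).$$

Let $x,x'$ be independent with law $\pi$. By Proposition 3.4, a given coordinate belongs to the $k$-th part with probability at most $3e^{-k}$. So for fixed $w\in\mathbf R^n$ the Cauchy–Schwarz inequality gives
$$\mathbf E\langle v_{x,k},w\rangle^2\le6(a+k+1)e^{-k}|w|^2 .$$
It follows that $\mathbf E\langle v_{x,k},v_{x',l}\rangle^2\le12(a+j+1)^2e^{-j}$, where $j=\max(k,l)$. For $a\ge1$, Minkowski's inequality now yields
$$\mathbf E\langle v_x^{\ge k},v_{x'}\rangle^2\le C(a+k)^4e^{-k}.$$
Let $k(x,x')$ be the least $k\ge0$ with $\langle v_x^{\ge k},v_{x'}\rangle\le1$. By Chebyshev's inequality,
$$\mathbf P\{k(x,x')=k\}\le C(a+k)^4e^{-k}. \tag{5.1}$$

**The likelihood ratio.** Let $\theta=1-\epsilon$, and let $\mathbf Q$ be the law of $Y=\theta v_x+\xi$, where $x$ has law $\pi$. Its density with respect to $\mathbf P_0$ is
$$\mathcal L(Y)=\sum_{x'}\pi\{x'\}\exp\{\theta\langle v_{x'},Y\rangle-\theta^2|v_{x'}|^2/2\}.$$
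We truncate under $\mathbf Q$, as is done for Gaussian multiplicative chaos (cf. [2]). Let $e_{x,k}$ be the unit vector along $v_x^{<k}$, or $0$ if that vector vanishes. Put $\zeta_k=\langle\xi,e_{x,k}\rangle$ and
$$\mathcal A=\{|\zeta_k|\le\tfrac\epsilon2\sqrt{2(a+k)}\ \text{ for all }k\ge0\}.$$
For $\delta$ small, $\mathbf P(\mathcal A^c)\le\sum_ke^{-\epsilon^2(a+k)/4}\le\frac18$.

Fix $x$ and $x'$, and let $k=k(x,x')$, $e=e_{x,k}$ and $b=\theta\langle v_{x'},e\rangle$. The component of $v_x$ orthogonal to $e$ is $v_x^{\ge k}$. So, given $\zeta_k$, the exponential indexed by $x'$ has conditional mean
$$\exp\{b\langle Y,e\rangle-b^2/2+\theta^2\langle v_{x'},v_x^{\ge k}\rangle\}\le\exp\{\langle Y,e\rangle^2/2+1\}.$$
When $\zeta_k$ obeys its bound in $\mathcal A$, we have $|\langle Y,e\rangle|\le(1-\frac\epsilon2)\sqrt{2(a+k)}$. Together with (5.1) this gives, for $\delta$ small,
$$\mathbf E[\mathcal L(Y)\mathbf 1_{\mathcal A}]\le Ce^a\sum_{k\ge0}(a+k)^4e^{-\epsilon(a+k)/2}\le\frac1{64\delta}.$$
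Hence $\mathbf Q\{\mathcal L>1/(8\delta)\}\le\frac14$. A level $\delta$ test therefore rejects with $\mathbf Q$-probability at most $\frac14+\frac18$. Its power against some $\theta g_x$ is less than $\frac12$, so $T(\delta)\ge\theta r$. □

### 5.3 Proof of Theorem 4.1

Statements a) and b) follow from (4.3), (4.4) and Theorem 2.3. We prove the two bounds in (4.4) separately.

**The bound by $W$.** Let $r>(1+\epsilon)W(\delta)$, so that $Z(r)\le\delta^{(1+\epsilon)^2}$ by (2.4). Tile $\mathbf R^d$ by cubes of diameter $\epsilon^{1/\beta}h$. For each cube $Q$ that meets $\Omega$, put $\rho_Q=\inf_{Q\cap\Omega}\rho(\cdot,r)>0$. The cubes split into $C_\epsilon$ families of cubes that are at least $h$ apart. Hence $\sum_Qe^{-\rho_Q^2/2}\le C_\epsilon Z(r)$.

For each $Q$ apply Proposition 3.2, with $u=\rho_Q$ and $\Psi$ the jet at the centre of $Q$. Let $D$ be the intersection of all the slabs $\{v:|\langle v,e\rangle|\le\rho_Q\}$ so obtained. For $\delta$ small,
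$$\mathbf P\{\xi\notin D\}\le C_\epsilon Z(r)\le\delta .$$
Let $g\in\mathcal F$ with $g_X\in D$, and let $g'$ be the function that Proposition 3.2 supplies for $Q$. Then $|g'|\le r$ on $Q\cap\Omega$, since otherwise a smaller multiple of $g'$ would contradict the definition of $\rho_Q$. By (3.1), $(1-2\epsilon)|g|\le r+2\epsilon r$ on $Q\cap\Omega$. Thus $U(\delta)\le r(1+2\epsilon)/(1-2\epsilon)$.

**The bound by $V$.** We need a geometric lemma.

**Lemma 5.4** *Let $N\subset\mathbf R^d$ be finite and non-empty, and let $M\ge2$. There is a set $N'\supset N$ with $\#N'\le CM^{3d}\#N$ and the following property. If $x\notin N$, $z$ is a point of $N$ nearest to $x$, and $t=|x-z|$, then*

- (i) *$\operatorname{dist}(x,N')\le t/(4M)$, or*
- (ii) *no $w\in N$ satisfies $t/(3M)\le|w-z|\le3Mt$.*

*Proof.* Order $N$ as $z_1,z_2,\dots$, each point being as far as possible from the set of its predecessors. Let $s_b$ be that distance for $z_b$, with $s_1=\infty$. The sequence $s_b$ is non-increasing. To form $N'$, add to $N$ an $s_b/(20M^2)$-net of $B(z_b,13Ms_b)$ for each $b\ge2$.

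Suppose that (ii) fails at $w$, and put $\ell=|w-z|$. Every point of $N$ is at distance less than $\ell/3$ from $\{z_b:s_b\ge\ell/3\}$. So $z$ and $w$ have distinct representatives in this set. The later one, $z_b$, satisfies
$$\ell/3\le s_b\le5\ell/3,\qquad|z_b-z|\le4\ell/3 .$$
Hence $t/(9M)\le s_b\le5Mt$ and $|x-z_b|\le13Ms_b$, which gives (i). □

*The set $D$.* Fix $\mu$ and define
$$b_j=a(1+\epsilon)^j,\qquad p_j=e^{a-b_j},\qquad u_j^2=2b_{j+1},\qquad M_j=e^{\gamma j^2},$$
where $\gamma=\gamma(\epsilon,\beta,d)\ge1$ is chosen below. For $j\ge1$, let $N_j$ be a set of at most $Cb_j/p_j$ points that meets every shell of $\mu$-mass at least $p_j$. Let $N_j'$ be given by Lemma 5.4 with $M=M_j$. Let $P_j(w)$ be a fixed point of $N_j$ nearest to $w$, and put $N^*_l=\bigcup_{j\le l}N_j'$.

For each $l\ge1$ and $w\in N^*_l$, apply Proposition 3.2 with $u=u_l$, taking for $\Psi$ the jets at $w,P_1(w),\dots,P_l(w)$. Let $D$ be the intersection of all the resulting slabs. Level $l$ contributes at most $e^{C_\epsilon l^2}b_l/p_l$ slabs. For $\delta$ small,
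$$\mathbf P\{\xi\notin D\}\le\delta\sum_{l\ge1}e^{C_\epsilon l^2}b_le^{-\epsilon b_l}\le\delta .$$

*The induction.* Let $g\in\mathcal F$ with $g_X\in D$, let $x\in\Omega$, and put $\bar g=(1-2\epsilon)g$. We construct a function that agrees with $\bar g$ at $x$ and nearly satisfies (2.5).

Let $w_l$ be a point of $N^*_l$ nearest to $x$. Proposition 3.2 gives $g_l\in\mathcal F$ with $|(g_l)_X|\le u_l$ and with the same jets as $\bar g$ at $w_l,P_1(w_l),\dots,P_l(w_l)$. The sets
$$I_l=\{i:p_\mu(x,x_i)\ge p_l\}$$
increase with $l$. Choose $J$ with $u_J\ge|g_X|$. Starting from $G_J=\bar g$, we construct $G_J,G_{J-1},\dots,G_1$ such that

- (A) $G_j(x)=\bar g(x)$, and each value $G_j(y)$ is a convex combination of $\bar g(y)$ and the $g_l(y)$, $l\ge j$;
- (B) $\sum_{i\in I_l}G_j(x_i)^2\le u_l^2$ for all $l\ge j$;
- (C) $[G_j]\le1+\sum_{l\ge j}\epsilon/(2l^2)$.

Suppose that $G_{j+1}$ is given. If $\sum_{I_j}G_{j+1}(x_i)^2\le u_j^2$, put $G_j=G_{j+1}$. Otherwise put
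$$G_j=\chi G_{j+1}+(1-\chi)g_j .$$
To choose $\chi$, let $z=P_j(x)$, $t=|x-z|$ and $M=M_j$.

*Case $t=0$.* Then $w_j=x$, so $g_j(x)=\bar g(x)$. Take $\chi=0$. Properties (A) and (C) are clear.

*Case (i) of Lemma 5.4.* Take the ball cut-off with centre $x$ and radius $s=t/(4M)$. If $\chi(y)\ne0$, then $|y-x|<t/4$. So the shell $A(x;x,y)=B(x,3|x-y|)$ misses $N_j$, and $p_\mu(x,y)<p_j$. For every $l\ge j$ the core contains $w_l$.

*Case (ii) of Lemma 5.4.* Take the ring cut-off with centre $z$ and radius $t$. Its core has radius $s=t/M$. If $\chi(y)\ne0$, then $A(z;x,y)$ misses $N_j$ by (ii), so again $p_\mu(x,y)<p_j$. For $l\ge j$ we have $|w_l-x|\le t$. Hence $|w_l-z|\le2t$ and $|P_j(w_l)-z|\le4t\le3Mt$. By (ii), the core contains $P_j(w_l)$.

In the last two cases $\chi(x)=1$, so (A) holds. Moreover each $g_l-\bar g$, $l\ge j$, has zero jet at some point of the core. By (3.1) it is bounded there by $2(2s)^\beta$. By (A) the same bound holds for $G_{j+1}-\bar g$. Proposition 3.3, with $\lambda'=2^{\beta+2}$, now gives (C) if $\gamma$ is large enough.

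In all three cases $\chi(x_i)=0$ for $i\in I_j$, which gives (B) for $l=j$. For $l>j$, convexity of the square gives
$$\sum_{I_l}G_j(x_i)^2\le\sum_{I_l\setminus I_j}G_{j+1}(x_i)^2+u_j^2\le\sum_{I_l}G_{j+1}(x_i)^2\le u_l^2 .$$
The middle inequality holds because we are in the case $\sum_{I_j}G_{j+1}(x_i)^2>u_j^2$. This completes the induction.

*Conclusion.* If $p_j<p\le p_{j-1}$, the index set in (2.5) is contained in $I_j$, and
$$u_j^2=2(1+\epsilon)^2b_{j-1}\le2(1+\epsilon)^2\log\frac1{\delta p}.$$
So $G_1/(1+\epsilon)$ belongs to $\mathcal F$ and satisfies (2.5). Therefore $(1-2\epsilon)g(x)\le(1+\epsilon)V(x,\mu)$. The same applies to $-g$. Taking the supremum over $x$ and $g$, and then the infimum over $\mu$, we obtain $U(\delta)\le V(\delta)(1+\epsilon)/(1-2\epsilon)$. □

### 5.4 Proof of Corollary 4.2

The lower bounds follow from Lemma 5.2 with $r=(1-\epsilon)r_n$.

For fixed $\delta$ we have $W_n(\delta)\le(1+o(1))r_n$, so the same holds along some sequence $\delta_n\to0$. By (4.4) there are sets $D_n$ with $\mathbf P\{\xi\notin D_n\}\le\delta_n$ and $U(D_n)\le(1+o(1))r_n$.

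Every half-space containing $D_n$ has probability at least $1-\delta_n$. So $D_n$ contains the centred ball of radius $\Phi^{-1}(1-\delta_n)$, which tends to infinity. Thus $|\xi|_{D_n}$ has median at most $1$ and Lipschitz constant tending to $0$. By Gaussian concentration, $\mathbf E\max(1,|\xi|_{D_n})^q\to1$. The upper bounds now follow from (4.2). □

### 5.5 Proof of Theorem 4.3

We first note two facts about $E(\mathcal C)$, for a closed convex cone $\mathcal C$ with non-empty interior.

The infimum is attained, and is therefore positive. Indeed, along a minimizing sequence the Taylor polynomials at $0$ are bounded in $L^2$ of a ball, by (3.1). So their coefficients are bounded, and the Arzelà–Ascoli theorem and Fatou's lemma apply.

The infimum may also be restricted to compactly supported $g$. Indeed, an admissible $g$ satisfies $|g|\le2s^\beta$ on $B(0,s)$ for large $s$. By Proposition 3.3, a ball cut-off gives $[\chi g]\le1+\epsilon$. A dilation by $(1+\epsilon)^{1/\beta}$ restores the constraint and multiplies the integral by $(1+\epsilon)^{d/\beta}$.

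Write $\Lambda=\Lambda(\Omega)$, and let $r=cr_n(\Lambda)$, $h=r^{1/\beta}$ and $c'=c^{2+d/\beta}$. Since $n\kappa^d\to|\Omega|$, we have $\kappa/h\to0$ and
$$\nu:=r^2(h/\kappa)^d=(2c'\Lambda+o(1))\log(1/h). \tag{5.2}$$

**Lemma 5.5** *Let $z_n\in\Omega$ and $\Omega_n=(\Omega-z_n)/h$.*

- a) *If every compact subset of the interior of $\mathcal C$ is eventually contained in $\Omega_n$, then $\liminf\rho(z_n,r)^2/\nu\ge E(\mathcal C)$.*
- b) *If, for every $t$, the set $\Omega_n\cap B(0,t)$ is eventually contained in any given neighbourhood of $\mathcal C$, then $\limsup\rho(z_n,r)^2/\nu\le E(\mathcal C)$.*

*Proof.* By scaling, $\rho(z_n,r)^2/\nu$ is the infimum of the Riemann sums
$$(\kappa/h)^d\sum_ig\big((x_i-z_n)/h\big)^2$$
over $[g]\le1$, $g(0)=1$. For b), insert a compactly supported near-minimizer.

For a), take near-minimizers $g_n$ along a subsequence on which the sums tend to a finite lower limit. The rescaled grids fill a fixed ball in $\mathcal C$, with mesh tending to $0$. So, as above, the Taylor polynomials of the $g_n$ at $0$ are bounded. A further subsequence converges in $C^m$ on compact sets to an admissible $g$. The limit of the sums is at least the integral of $g^2$ over any finite union of cubes in the interior of $\mathcal C$. Hence it is at least $E(\mathcal C)$. □

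We claim that, uniformly in $x$:

1. if $x$ lies in a face $F$, then $\rho(x,r)^2\le(E(\mathcal C_F)+o(1))\nu$;
2. each $x\in\Omega$ is within $O(h\log n)$ of a face $F$ with $\rho(x,r)^2\ge(E(\mathcal C_F)-o(1))\nu$.

It suffices to check this along a subsequence of any given sequence of points. For $F=\Omega$, claim 1 is Lemma 5.5 b). If $\operatorname{dist}(x,\partial\Omega)>h\log n$, claim 2 holds with $F=\Omega$ by Lemma 5.5 a).

For a $C^1$ domain, we may assume that the remaining points converge to a boundary point. The inner tangent half-space at that point satisfies the hypothesis of a). It also satisfies that of b) if the points lie on $\partial\Omega$. By rotation invariance its value of $E$ is $E(H)$.

For a polytope, $x\in F$ implies $\Omega-x\subset\mathcal C_F$, which gives claim 1. For claim 2, consider the facet hyperplanes within $h\log n$ of $x$. For large $n$, compactness shows that they meet in a face $F$ of $\Omega$. The distance to a polyhedron is at most a constant times the largest violation of its constraints [11]. Hence $\operatorname{dist}(x,F)=O(h\log n)$. Moreover $(\Omega-x)/h\supset\mathcal C_F\cap B(0,\log n)$, so a) applies.

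A face $F$ contains an $h$-separated set of size of order $h^{-\dim F}$. Its $O(h\log n)$-neighbourhood contains none of size larger than $O(h^{-\dim F}\log^dn)$. The two claims and (5.2) therefore give
$$Z(r)=\max_Fh^{\,c'\Lambda E(\mathcal C_F)-\dim F+o(1)}.$$
This tends to $\infty$ for $c<1$ and to $0$ for $c>1$. Since $\Omega$ is thick, Corollary 4.2 applies.

It remains to prove a)–c). By convexity, the problem $E(\mathbf R^d)$ has an even minimizer $g$. Hence $E(H)\le\int_Hg^2=\frac12E(\mathbf R^d)$, and for $d\ge2$
$$\frac{d-1}{E(H)}\ge\frac{2(d-1)}{E(\mathbf R^d)}\ge\Lambda_0 . \tag{5.3}$$
This proves a). The second inequality is strict for $d\ge3$.

The first inequality is strict for $\beta>1$. Indeed, $g$ is then $C^1$ and $\nabla g(0)=0$. With $e_d$ the last coordinate vector, $\lambda=g(se_d)^{-1/\beta}=1+o(s)$ as $s\downarrow0$. The function $g_s(y)=\lambda^\beta g(se_d+y/\lambda)$ is admissible. Since $g\ge\frac12$ near $0$, there is $c_0>0$ such that, for small $s$,
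$$\int_Hg_s^2=\lambda^{2\beta+d}\int_{y_d\ge s}g^2\le(1+o(s))\big(\tfrac12E(\mathbf R^d)-c_0s\big)<\tfrac12E(\mathbf R^d).$$

For $\beta\le1$, every admissible $g$ satisfies $|g(y)|\ge(1-|y|^\beta)_+$, and this function is itself admissible. Integration gives the stated value of $E(\mathbf R^d)$. It also shows that $E(\mathcal C)/E(\mathbf R^d)$ is the fraction of the unit ball occupied by $\mathcal C$. For a $k$-dimensional face of the cube this fraction is $2^{k-d}$, and $\max_kk2^{d-k}=2^{d-1}$. This proves c). Faces of dimension $0$ do not contribute to $\Lambda(\Omega)$, so b) follows as well. □

### 5.6 Proof of Theorem 4.4

Let $r=cr_n(\Lambda_0)$, with $h$ and $c'$ as before, and now put $\nu=nr^2h^d/|\Omega|$. Then
$$\tfrac12\nu E(\mathbf R^d)=(c'd+o(1))\log(1/h).$$

Let $c<1$ and consider any design. Choose an admissible, compactly supported $g$ with $\int g^2\le(1+\epsilon)E(\mathbf R^d)$, and put $\varphi_x=rg((\cdot-x)/h)$. The average of $|(\varphi_x)_X|^2$ over $x\in\Omega$ is at most $(1+\epsilon)\nu E(\mathbf R^d)$. By Markov's inequality,
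$$|(\varphi_x)_X|^2\le u^2:=(1+\epsilon)^2\nu E(\mathbf R^d)$$
on a set of measure at least $\epsilon|\Omega|/2$. This set contains a subset $S$ of size of order $h^{-d}$ with the separation required in Lemma 5.1. If $c'(1+\epsilon)^2<1$, then $\#S\,\Phi(-u)\to\infty$. This proves the lower bound.

For the upper bound, fix an integer $J$ with $JE(\mathcal C_F)\ge E(\mathbf R^d)$ for all faces $F$. Take a grid of $(1-o(1))n$ points. Observe $J$ times each grid point that is within $r_n(\Lambda_0)^{1/\beta}\log^2n$ of $\partial\Omega$. This costs $o(n)$ observations, so the total can be kept at most $n$.

The proof of Lemma 5.5 a) uses only design points within $O(h)$ of $z_n$. So claim 2 now gives $\rho(x,r)^2\ge(E(\mathbf R^d)-o(1))\nu$ uniformly on $\Omega$. Hence $Z(r)\le h^{(c'-1)d+o(1)}\to0$ for $c>1$. This is all that the upper bound in SECTION 5.4 requires. □

### 5.7 Proof of Theorem 4.5

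Let $L=1$, and choose integers $N=N(\delta)$ with $\log N/\log(1/\delta)\to\infty$. Put
$$t=N^{-2},\qquad s=2/\sqrt{2\log N},\qquad\sigma=st^2/2 .$$
The set $\Omega$ consists of the points
$$u_b^\pm=(10tb\pm t,\,0),\qquad w_b=(10tb,\,t^2/2),\qquad b=1,\dots,N.$$
Observe each $w_b$ once. Observe each $u_b^\pm$ so often that, with probability at least $1-\delta/2$, all the sample means at these points have error $o(t^2)$. Define
$$\theta_b=\frac2{t^2}\Big(f(w_b)-\frac{f(u_b^+)+f(u_b^-)}2\Big).$$
By Taylor's formula, $|\theta_b-\partial_2f(0)|\le1+10Nt+t^2$. So the range $\max\theta-\min\theta$ is at most $2+o(1)$.

**A non-linear estimator.** Up to errors $o(1)$, the data provide the vector $Y=\theta+s\zeta$, with $\zeta$ standard normal. Estimate $\theta_b$ by
$$\hat\theta_b=\tfrac12Y_b+\tfrac14(\max Y+\min Y).$$
The vector $Y'=\theta-s\zeta$ has the same law as $Y$. By Gaussian concentration, with probability at least $1-\delta/2$, the maxima and minima of both vectors are within $O(s\sqrt{\log(1/\delta)})=o(1)$ of their means. On this event $Y$ and $Y'$ have the same extremes up to $o(1)$. The range of $Y'$ is then at most $2+2s\sqrt{2\log N}+o(1)=6+o(1)$. Since $\theta=(Y+Y')/2$,
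$$|\hat\theta_b-\theta_b|=\tfrac12\big|\tfrac12(\max Y+\min Y)-Y_b'\big|\le\tfrac32+o(1).$$
Combining $\hat\theta$ with the sample means gives $R(\delta)\le(\frac32+o(1))\,t^2/2$.

**Linear estimators.** Choose $\varphi$ on $\mathbf R$, supported in $[-5,5]$, with $\varphi'$ $1$-Lipschitz and $\varphi(v)=(1-v^2)/2$ on $[-1,1]$. Let $\theta$ have range at most $2$ and midrange $c$. Then
$$f(v_1,v_2)=cv_2+\sum_b(\theta_b-c)\,t^2\varphi(v_1/t-10b)$$
belongs to $\mathcal F$, vanishes at all $u_b^\pm$, and has $f(w_b)=\theta_bt^2/2$.

Suppose that a linear estimator has error at most $rt^2/2$ with probability at least $1-\delta$, for all $f\in\mathcal F$. Each of its coordinates then has standard deviation at most $rt^2/(2\Phi^{-1}(1-\delta))$. By Gaussian concentration, its expected error is at most $(1+o(1))rt^2/2$. Average out the noise at the $u_b^\pm$ by Jensen's inequality. We obtain a matrix $A$ with
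$$\mathbf E\max_b|(AY)_b-\theta_b|\le(1+o(1))r\qquad\text{for all $\theta$ of range at most }2 .$$
By convexity we may average $A$ over permutations of the indices. Constant vectors $\theta$ of any size are allowed, so $A$ must fix them. Hence $(AY)_b=\lambda Y_b+(1-\lambda)\bar Y$ for some $\lambda$, where the bar denotes the mean of the coordinates. Thus
$$(AY)_b-\theta_b=(\lambda-1)(\theta_b-\bar\theta-s\bar\zeta)+\lambda s\zeta_b .$$
Let $\theta_b=2$ for $\lceil N/\log N\rceil$ indices and $\theta_b=0$ for the others. Then $\bar\theta\to0$, and the expected maximum of $s\zeta_b$ over the first group of indices tends to $2$. So the expected error is at least
$$(|\lambda-1|+|\lambda|)(2-o(1))\ge2-o(1).$$
Therefore $R_{\rm lin}(\delta)\ge(2-o(1))\,t^2/2$, which proves the theorem. □
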